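\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bw}{\overline{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Gaussian Width and Minimax Policies for\\ Online Linear Optimization with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which geometric feature of an action set $\cA\subset\R^d$ makes adversarial bandit linear optimization on it easy or hard. The answer is a Gaussian width $w$, measured in the norm of the best exploration distribution. We prove three results, all up to logarithmic factors, for noisy feedback and adaptive adversaries. First, on every action set the regret is at least $\min(n,w\sqrt n)$, and the number of rounds needed to obtain sublinear regret is $w^2$. Second, the minimax regret is at most $\bw\sqrt n$, where $\bw$ is the largest width of a subset of $\cA$. This determines the minimax regret, at every horizon, for every family of action sets that is closed under taking subsets. It also gives an explicit formula for each downward closed subset of $\{0,1\}^d$. Third, minimax policies cannot in general be computed: on some sets the minimax regret is $\sqrt{dn}$, while strategies making polynomially many calls to a linear optimization oracle suffer $d\sqrt n$. This gap is the largest possible. The lower bounds also hold with exact feedback when $\cA$ lies in an affine hyperplane that misses the origin.
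\end{abstract}

\section{Introduction}

Let $\cA\subset\R^d$ be a compact set that spans $\R^d$, and let $\cZ=\{z:|a^\top z|\le1\ \forall a\in\cA\}$ be its dual set. In round $t=1,\dots,n$ a player selects $a_t\in\cA$ while an adversary selects $z_t\in\cZ$. Both may randomize, and the adversary may use the past actions and observations. The player then observes a number $y_t\in[-1,1]$ with conditional mean $a_t^\top z_t$, whose law is chosen by the adversary. We say that the feedback is \emph{exact} if $y_t=a_t^\top z_t$. The regret is
\[
R_n=\E\sum_{t=1}^n a_t^\top z_t-\min_{a\in\cA}\E\sum_{t=1}^n a^\top z_t ,
\]
and $R_n^*(\cA)$ is its minimax value. Throughout, $n,d\ge2$ and $L=\log(nd)$, and $c,C$ denote positive universal constants whose values may change.

Bubeck, Cesa-Bianchi and Kakade \cite{BCK} proved that exponential weights, mixed with an exploration distribution taken from John's theorem, has regret $O(\sqrt{dn\log N})$ on any set of $N$ actions. They pointed out that this leaves open the optimal regret on a \emph{given} set, and they began a search for efficient policies attaining it. These two questions are our subject.

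\subsection{Contributions and relation to previous works}

For a distribution $\mu$ on $\cA$ let $P_\mu=\E_{a\sim\mu}[aa^\top]$. With $G$ a standard Gaussian vector, define
\[
w(P)=\E\max_{a\in\cA}a^\top P^{-1/2}G,\qquad
w(\cA)=\min_{\mu:\,P_\mu\succ0}w(P_\mu),\qquad
\bw(\cA)=\sup_{\cB\subset\cA}w(\cB).
\]
The supremum is over compact subsets, each viewed in its own linear span. We call $w(\cA)$ the \emph{width} and $\bw(\cA)$ the \emph{hereditary width}. The width is the value of a convex program over $d\times d$ matrices, and
\[
c\sqrt d\le w(\cA)\le\bw(\cA)\le\min\bigl(d,\sqrt{2d\log N}\bigr).
\]
Our main results, Theorems \ref{th:ftpl}, \ref{th:lower} and \ref{th:her}, state that for every action set and every horizon,
\begin{equation}\label{eq:main}
\frac cL\min\bigl(n,\,w\sqrt n\bigr)\ \le\ R_n^*(\cA)\ \le\
C\min\Bigl((nw)^{2/3}+d\log d,\ \ L^{5/2}\,\bw\sqrt n\Bigr).
\end{equation}
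Up to logarithmic factors, this has the following consequences.
\begin{enumerate}
\item On every action set, the regret is linear until time $w(\cA)^2$ and sublinear afterwards. A fixed exploration distribution attains this threshold.
\item The largest minimax regret of a subset of $\cA$ is $\min(n,\bw(\cA)\sqrt n)$. So $\bw$ is the best possible replacement for $\sqrt{d\log N}$ among all quantities that do not increase when actions are deleted.
\item For each downward closed $\cA\subset\{0,1\}^d$, the minimax regret is $\min(n,\Phi\sqrt n)$, where $\Phi=\max_{p\in\conv\cA}\sum_i\sqrt{p_i}$ (Theorem \ref{th:comb}). This covers the matchings, the forests and the stable sets of each graph, the independent sets of each matroid, and each system of packing constraints.
\end{enumerate}
We then use the lower bound to show that no oracle-efficient policy is close to minimax on all action sets (Theorem \ref{th:comp}).

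Sharp rates were previously known in the worst case over action sets \cite{DHK,BCK} and for particular families, such as $\ell_p$ balls \cite{BCL} and $m$-sets \cite{BCC}. The general theory of the information ratio and the decision-estimation coefficient \cite{LG,FRSS} applies to every set. Its upper and lower bounds differ by $\sqrt{\log N}$, however, and here that factor can cover the whole range from $\sqrt{dn}$ to $d\sqrt n$.

Designs that minimize a Gaussian width come from the literature on \emph{stochastic} bandits. There they give upper bounds \cite{KJKJ,WKJ} and lower bounds for fixed designs \cite{CTTS}, but adaptive sampling can beat them by a polynomial factor \cite{MXJ}. Theorem \ref{th:lower} shows that an adaptive adversary removes this advantage.

There are three limitations. The lower bound uses an adaptive adversary. With exact feedback it requires $\cA$ to lie in an affine hyperplane missing the origin, as do all combinatorial sets whose members have equal size. Some such condition is needed, since the Euclidean ball has width of order $d$ and regret $O(\sqrt{dn\log n})$ under exact feedback \cite{BCK}. Finally, for an individual set with $\bw\gg w$, \eqref{eq:main} does not determine the regret when $n\gg w^2$.

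\subsection{Outline of the paper}

Section \ref{sec:alg} gives the basic properties of the width and a strategy based on it. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:her} proves the hereditary upper bound and applies it to combinatorial bandits. Section \ref{sec:comp} treats computation.

\section{Algorithm}\label{sec:alg}

Write $h(\theta)=\max_{a\in\cA}a^\top\theta$. We use John's exploration in the following form, due to Kiefer and Wolfowitz \cite{KW}: a compact set spanning a space of dimension $d$ carries a distribution $\mu_J$ such that $a^\top P_{\mu_J}^{-1}a\le d$ for all its points $a$.

\begin{lemma}\label{lem:width}
The function $w(P)$ is convex and nonincreasing in the semidefinite order. If $P=P_\mu\succ0$, then
\[
w(P)\ge\sqrt{d/(2\pi)}\qquad\text{and}\qquad \E\max_{a\in\cA}|a^\top P^{-1/2}G|\le5w(P).
\]
The minimum defining $w(\cA)$ is attained, and it is at most $\min(d,\sqrt{2d\log|\cA|})$.
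\end{lemma}

\begin{proof}
A linear change of coordinates makes any two positive definite matrices diagonal. The map $\sigma\mapsto\E h(\sigma_1G_1,\dots,\sigma_dG_d)$ is convex and even in each coordinate, hence nondecreasing on $\R_+^d$. Composing it with $\sigma_i=P_{ii}^{-1/2}$ proves the first claim.

Next choose coordinates with $P=I$. Independent draws $a,b\sim\mu$ satisfy $\E\|a-b\|^2=2d-2\|\E a\|^2\ge2d-2\ge d$. For fixed $a,b$ we have $\E\max(a^\top G,b^\top G)=\|a-b\|/\sqrt{2\pi}$, and the lower bound follows. Some $a_0\in\cA$ has norm at most $\sqrt d$, so
\[
\E\max_a|a^\top G|\le\E|a_0^\top G|+\E\max_{a,b}(a-b)^\top G\le\sqrt d+2w(P)\le5w(P).
\]
Since $\cA$ spans $\R^d$, this shows that $w(P_\mu)\to\infty$ as $P_\mu$ approaches a singular matrix. Hence the minimum is attained. Taking $\mu=\mu_J$ gives the upper bound.
\end{proof}

The strategy below is Follow the Perturbed Leader ({\sc ftpl}) \cite{KV}. Its perturbation is a batch of fictitious observations, a device used in \cite{HHSY}.

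\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm:} {\sc ftpl} with exploration $\mu$.

\textbf{Parameters:} a distribution $\mu$ with $P=P_\mu\succ0$; an integer $1\le m\le n$.

\medskip
Let $\xi_k$ denote a fresh copy of $\sum_{i\le k}\sigma_iP^{-1}x_i$, with independent $x_i\sim\mu$ and independent uniform signs $\sigma_i$. Set $S_1=0$. In round $t$:
\begin{itemize}
\item[(a)] With probability $m/n$, play $a_t\sim\mu$ and set $S_{t+1}=S_t-y_tP^{-1}a_t$.
\item[(b)] Otherwise, play a maximizer of $a^\top(S_t+\xi_{m-1})$ and set $S_{t+1}=S_t$.
\end{itemize}
\end{minipage}}
\end{center}

\begin{theorem}\label{th:ftpl}
Let $\mu$ be the average of $\mu_J$ and a distribution attaining $w=w(\cA)$. If $m\ge d\log d$, then {\sc ftpl} satisfies $R_n\le2m+12nw/\sqrt m$. In particular,
\[
R_n^*(\cA)\le C\bigl((nw)^{2/3}+d\log d\bigr).
\]
\end{theorem}

\begin{proof}
Put $\rho=\E h(\xi_m)/m$ and $U(S)=\E h(S+\xi_{m-1})$. Write $\xi_m=u_1+\dots+u_m$ and let $a^*$ maximize $a^\top(S+\xi_m)$. Then
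\[
\sum_{i=1}^m\bigl[h(S+\xi_m)-h(S+\xi_m-u_i)\bigr]\le\sum_{i=1}^m u_i^\top a^*\le h(\xi_m).
\]
By exchangeability, $\E\,U(S+u_1)-U(S)\le\rho$ for every $S$.

The conditional mean $b_t$ of the action in step (b) is a subgradient of $U$ at $S_t$. Thus $D(u)=U(S_t+u)-U(S_t)-b_t^\top u$ is convex and nonnegative, and $D(yu)\le D(u)+D(-u)$ for $|y|\le1$. In step (a), the conditional mean of $D(S_{t+1}-S_t)$ is therefore at most $2\rho$. Also $U(0)\le m\rho$ and $U(S)\ge a^\top S$ for each $a\in\cA$, by Jensen's inequality. Summing over rounds,
\[
-\frac mn\,\E\sum_t a^\top z_t\le\E\,U(S_{n+1})\le3m\rho-\frac mn\,\E\sum_t b_t^\top z_t .
\]
Exploration costs at most $2m$ more, so $R_n\le2m+3n\rho$.

To bound $\rho$, let $\widehat P=\frac1m\sum_iP^{-1/2}x_ix_i^\top P^{-1/2}$. Since $x_i^\top P^{-1}x_i\le2d$, the matrix Chernoff bound \cite[Theorem 5.1.1]{Tropp} gives $\E\|\widehat P\|\le e-1+2d\log(d)/m\le4$. Replacing the signs by Gaussians and conditioning on the $x_i$, we get
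\[
\rho\le\sqrt{\pi/2}\;\E\|\widehat P\|^{1/2}\,w(P)/\sqrt m\le4w/\sqrt m,
\]
because $w(P)\le\sqrt2w$. For the last claim take $m=\lceil\max(d\log d,(nw)^{2/3})\rceil$, or use $R_n\le2n$ if this exceeds $n$.
\end{proof}

\section{A lower bound for every action set}\label{sec:lower}

\begin{theorem}\label{th:lower}
Every strategy on $\cA$ suffers, against some adversary,
\[
R_n\ge\frac cL\min\bigl(n,\,w(\cA)\sqrt n\bigr).
\]
If some $e\in\R^d$ satisfies $a^\top e=1$ for all $a\in\cA$, the same holds with exact feedback.
\end{theorem}

The adversary draws a Gaussian vector and, in each round, plays a multiple of the part that the player has not yet learned. This is how the insider trades in Kyle's market model \cite{Kyle}, and it makes the player's expected loss zero. The comparator's gain is then the trace of the product of the posterior covariance with a Hessian of the smoothed support function.

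Optimality of the design says that no action is very informative as measured by the \emph{average} Hessian. The difficulty is that the player might adapt to the \emph{realized} Hessian. The next lemma prevents this at the cost of a factor $\sqrt{\log d}$.

Choose coordinates in which an optimal design has $P=I$, so that $w=w(\cA)=\E h(G)$. For $0\le\tau\le1/2$ and a standard Brownian motion $B$ in $\R^d$, define
\[
h_\tau(x)=\E h(x+\sqrt{1-\tau}\,G),\qquad H_\tau=\nabla^2h_\tau(B_\tau)/w .
\]
Then $H_\tau$ is a positive semidefinite martingale. We write $\|\cdot\|_1$ for the trace norm.

\begin{lemma}\label{lem:hess}
We have $\tr H_0=1$ and $a^\top H_0a\le1$ for all $a\in\cA$. Moreover,
\[
\E\|H_\tau-H_0\|_1\le2\sqrt{\tau\log(2d)}.
\]
\end{lemma}

\begin{proof}
Gaussian integration by parts and $\nabla h\in\cA$ almost everywhere give
\[
\tr\nabla^2h_\tau(x)=\frac{\E\,G^\top\nabla h(x+\sqrt{1-\tau}\,G)}{\sqrt{1-\tau}}\le\frac w{\sqrt{1-\tau}},
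\]
with equality when $x=0$. Thus $\tr H_0=1$ and $\tr H_{1/2}\le\sqrt2$. The derivative of $w((1-s)I+s\,aa^\top)$ at $s=0$ equals $\frac w2\tr((I-aa^\top)H_0)$. It is nonnegative by optimality, so $a^\top H_0a\le1$.

Let $\psi(M)=\tr(M\log M)$ and $f(\tau)=\E\psi(H_\tau)$. We show that $f$ is convex, by an argument familiar from the theory of matrix entropies \cite{CT}. The second derivative of $\psi$ is
\[
\Gamma(M,N)=\nabla^2\psi(M)[N,N]=\int_0^\infty\tr\bigl[(N(M+vI)^{-1})^2\bigr]\,dv .
\]
By Lieb's theorem \cite{Lieb}, $\Gamma$ is jointly convex in $M\succ0$ and symmetric $N$. Put $H^i_\tau=\partial_i\nabla^2h_\tau(B_\tau)/w$. Each pair $(H_\tau,H_\tau^i)$ is a bounded martingale, and $dH_\tau=\sum_iH^i_\tau\,dB^i_\tau$. For $u>0$, It\^o's formula gives
\[
\frac d{d\tau}\E\psi(H_\tau+uI)=\frac12\sum_i\E\,\Gamma(H_\tau+uI,H^i_\tau).
\]
The right side is nondecreasing in $\tau$ by Jensen's inequality. Letting $u\to0$ proves that $f$ is convex.

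The trace bounds and $\E\tr H_{1/2}=1$ give $f(0)\ge-\log d$ and $f(1/2)\le\log\sqrt2$. Hence
\[
\E\tr\bigl[H_\tau(\log H_\tau-\log H_0)\bigr]=f(\tau)-f(0)\le2\tau\log(2d),
\]
where all matrices are restricted to the range of $H_0$.

The quantum Pinsker inequality \cite{HOT} states that $\|M-M'\|_1^2\le2\tr[M(\log M-\log M')]$ for positive semidefinite matrices of trace one. If $H_\tau$ takes finitely many values $M_j$ with probabilities $p_j$, apply it to $\bigoplus_jp_jM_j$ and $\bigoplus_jp_jH_0$. This gives $(\E\|H_\tau-H_0\|_1)^2\le2(f(\tau)-f(0))$. The general case follows by approximating $H_\tau$ by its conditional expectations on finite partitions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
For a large universal constant $C_1$, set
\[
\tau=\frac1{64\log(2d)},\qquad
\varepsilon=\min\Bigl(\frac1{2\sqrt n},\frac1w\Bigr),\qquad
\sigma=\frac1{C_1\sqrt L}.
\]
Let $G,G'$ be standard Gaussian vectors and $g_1,\dots,g_n$ standard Gaussian scalars, all independent. The comparator is $X=\nabla h(\sqrt\tau\,G+\sqrt{1-\tau}\,G')\in\cA$.

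We first ignore the constraints on $z_t$ and $y_t$, extending the strategy arbitrarily to real observations. Let $\widehat G_t$ be the mean of $G$ given $(a_s,y_s)_{s<t}$, and put
\[
z_t=-\sigma\varepsilon(G-\widehat G_t),\qquad y_t=a_t^\top z_t+\sigma g_t .
\]
Since $\widehat G_t$ is a function of the history, observing $y_t$ amounts to observing $\varepsilon a_t^\top G-g_t$. So the conditional law of $G$ is Gaussian, with covariance
\[
\Sigma_t=\Bigl(I+\varepsilon^2\sum_{s<t}a_sa_s^\top\Bigr)^{-1}\succeq I-\varepsilon^2\sum_{s<t}a_sa_s^\top .
\]
Given the history, $a_t$ is independent of $G$. Thus $\E\,a_t^\top z_t=0$.

The vector $G'$ is independent of the game, and $\E[X\mid G]=\nabla h_\tau(\sqrt\tau G)$. Identify $B_\tau$ with $\sqrt\tau G$. Integration by parts under the conditional law of $G$ yields
\[
-\E X^\top z_t=\sigma\varepsilon\sqrt\tau\,w\;\E\tr(\Sigma_tH_\tau).
\]
Since $0\preceq\Sigma_t\preceq I$, Lemma \ref{lem:hess} gives
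\[
\E\tr(\Sigma_tH_\tau)\ge\E\tr(\Sigma_tH_0)-\E\|H_\tau-H_0\|_1\ge1-\varepsilon^2n-\tfrac14\ge\tfrac12 .
\]
Therefore
\begin{equation}\label{eq:ideal}
\E\sum_t(a_t-X)^\top z_t\ge\tfrac12\sigma\varepsilon\sqrt\tau\,wn\ge\frac{\min(n,w\sqrt n)}{32C_1L}.
\end{equation}

We now enforce the constraints. Replace $z_t$ by $0$ if $\max_a|a^\top z_t|>1/2$, and replace $g_t$ by $0$ if $|\sigma g_t|>1/2$. The noise stays centered. We compute $\widehat G_t$ from the history by the same formula as before.

In the unconstrained game, $\varepsilon\max_a|a^\top(G-\widehat G_t)|$ is conditionally a norm of a centered Gaussian vector. Its mean is at most $5$, by Lemma \ref{lem:width} and $\Sigma_t\preceq I$. Gaussian concentration shows that it exceeds $u$ with probability at most $2e^{-cu^2}$. The two games therefore agree except with probability $\delta\le4ne^{-cC_1^2L}$. By Cauchy--Schwarz, the left side of \eqref{eq:ideal} changes by at most $Cn\sqrt\delta$. For $C_1$ large this is less than half of the right side. Fixing a suitable value of $(G,G')$ gives an admissible adversary and a deterministic comparator.

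For exact feedback, the adversary plays $z_t+\sigma g_te\in\cZ$ instead of $z_t$. This changes neither the observations nor the regret.
\end{proof}

\subsection{The number of rounds needed to learn}

By Theorems \ref{th:ftpl} and \ref{th:lower}, for every $\cA$ and every $\epsilon\in(0,1)$,
\[
R_n^*\ge\frac{cn}{\log d}\quad\text{if } n\le w^2,
\qquad
R_n^*\le\epsilon n\quad\text{if } n\ge C\Bigl(\frac{w^2}{\epsilon^3}+\frac{d\log d}\epsilon\Bigr).
\]
The width is often easy to evaluate. By convexity, if a compact group of linear maps preserves $\cA$, then some optimal design is invariant under it. For a set invariant under signed permutations this gives
\[
w(\cA)=\sqrt d\;\E h(G)\big/\max_{a\in\cA}\|a\| .
\]
For example, with noisy feedback and fixed $p>1$, the threshold $w^2$ of the $\ell_p$ ball is of order $d^{3-2/p}$ if $p\le2$, and of order $d^2$ if $p\ge2$.

\section{Improved regret for long horizons}\label{sec:her}

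\begin{theorem}\label{th:her}
For every action set, $R_n^*(\cA)\le CL^{5/2}\,\bw(\cA)\sqrt n$. Consequently,
\[
\frac cL\min\bigl(n,\bw(\cA)\sqrt n\bigr)\le\sup_{\cB\subset\cA}R_n^*(\cB)\le CL^{5/2}\min\bigl(n,\bw(\cA)\sqrt n\bigr),
\]
where $\cB$ ranges over compact subsets of rank at least two, each played against its own dual set.
\end{theorem}

The second statement follows from the first and Theorem \ref{th:lower}, since subsets of rank one have width at most $1\le\sqrt\pi\,w(\cA)$. The first statement rests on a structural fact. Up to logarithmic factors and a negligible error, a random action can be described by $k$ nats together with a vector in \emph{one fixed subspace} of dimension $\bw^2/k$.

Choose coordinates in which $P_{\mu_J}=I/d$. Then $\|a\|\le1$ on $\cA$ and $\|z\|\le\sqrt d$ on $\cZ$. At a cost of $1$ in the regret, we replace $\cA$ by a finite subset that is a $1/(n\sqrt d)$-net, keeping $\cZ$ and the number $\bw$ unchanged. Put $\lambda=(nd)^{-2}$.

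\begin{lemma}\label{lem:net}
Let $T$ be an orthogonal projection, $k\ge1$, and $q\ge1$ an integer. There are a map $\pi:\cA\to\cA$ with at most $CLe^k$ values and a subspace $W$ of dimension at most $CLq$ such that
\[
\dist\bigl(T(a-\pi(a)),W\bigr)^2\le\frac{C\bw^2}{kq}\bigl(\|Ta\|^2+\lambda\bigr)\qquad\forall a\in\cA .
\]
\end{lemma}

\begin{proof}
Partition $\cA$ into at most $CL$ shells $\cB_j=\{a:2^j\lambda\le\|Ta\|^2+\lambda<2^{j+1}\lambda\}$. Let $P_j$ be the matrix of a design attaining $w(\cB_j)\le\bw$. Sudakov's inequality states that $\E\max_{i\le M}v_i^\top G\ge c\delta\sqrt{\log M}$ for $\delta$-separated vectors $v_i$. It provides a map $\pi$ on $\cB_j$ with at most $e^k$ values such that $a-\pi(a)=P_j^{1/2}u$ with $\|u\|\le C\bw/\sqrt k$.

Let $W_j$ be spanned by the top $q$ eigenvectors of $TP_jT$. As $\tr(TP_jT)\le2^{j+1}\lambda$, the other eigenvalues are at most $2^{j+1}\lambda/q$. Hence $\dist(TP_j^{1/2}u,W_j)^2\le2^{j+1}\lambda\|u\|^2/q$. Take $W=\sum_jW_j$.
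\end{proof}

We would like to iterate Lemma \ref{lem:net} on the residual $a-\pi(a)$, but the residual is not an action. To get around this, we hide the true center among a few independent ones and project out their span. Below, $I(\cdot\,;\cdot)$ denotes mutual information.

\begin{lemma}\label{lem:compress}
Let $X$ be a random element of $\cA$ and $k\ge L$. There are a random variable $Y$ and a deterministic subspace $V$ such that
\[
I(X;Y)\le CLk,\qquad \dim V\le CL^2\lceil\bw^2/k\rceil,\qquad
\E\dist\bigl(X-\E[X\mid Y],V\bigr)^2\le\lambda .
\]
\end{lemma}

\begin{proof}
Start with $Y$ constant and $V=\{0\}$, so that the mean squared distance $\tau$ is at most $1$. We show that if $\tau>\lambda$, then $\tau$ can be halved by adding $Ck$ to $I(X;Y)$ and $CL\lceil\bw^2/k\rceil$ to $\dim V$. At most $CL$ such steps are needed.

Let $\beta=1/16$. Choose $q\le C\lceil\bw^2/k\rceil$ so that the factor $C\bw^2/(kq)$ in Lemma \ref{lem:net} is at most $\beta$. Let the integer $s\le CLq$ be the bound on $\dim W$ in that lemma.

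\emph{Step 1: enlarge the subspace.} Project $X-\E[X\mid Y]$ onto $V^\perp$, and add the top $s/\beta^2$ eigenvectors of its covariance to $V$. Call the result $V'$, and let $T'$ project onto $V'^\perp$. Put $R=T'(X-\E[X\mid Y])$ and $M_Y=\E[RR^\top\mid Y]$. Then
\[
\tr\E M_Y\le\tau,\qquad\|\E M_Y\|\le\beta^2\tau/s .
\]

\emph{Step 2: reveal the large conditional directions.} Write $R=R^++R^-$, where $R^+$ is the projection of $R$ onto the eigenspaces of $M_Y$ with eigenvalue above $\beta^2\tau$. Their total dimension has mean at most $\beta^{-2}$. Let $O$ be $R^+$ plus Gaussian noise of variance $\beta^3\tau$ in each of these directions. The capacity bound for the Gaussian channel gives
\[
I(X;O\mid Y)\le\frac{\E\|R^+\|^2}{2\beta^3\tau}\le\frac1{2\beta^3},
\qquad\text{and we have}\qquad \E\|O-R^+\|^2\le\beta\tau .
\]
The matrix $N_Y=\E[R^-R^{-\top}\mid Y]$ satisfies $N_Y\preceq M_Y$ and $\|N_Y\|\le\beta^2\tau$.

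\emph{Step 3: hide the center.} Draw $\iota$ uniformly from $\{1,\dots,s\}$. Set $Y^\iota=Y$, and let $Y^i$ for $i\ne\iota$ be fresh independent copies of $Y$. The vector $\mathbf Y=(Y^1,\dots,Y^s)$ is i.i.d.\ and independent of $\iota$. Let $F$ be the span of the $s$ vectors $T'\E[X\mid Y=Y^i]$, and let $T$ project onto $(V'+F)^\perp$. Then $TX=TR$ and $R-TR\in F$.

Apply Lemma \ref{lem:net} to $T$, and let $\Pi$ project onto $F+W$. Both $\pi$ and $\Pi$ depend only on $\mathbf Y$, and $\Pi$ has rank at most $2s$. We obtain
\[
\E\bigl\|(I-\Pi)(R-T\pi(X))\bigr\|^2\le\beta(\E\|R\|^2+\lambda)\le2\beta\tau .
\]
Next, $\widehat N=\E[R^-R^{-\top}\mid\mathbf Y]=\frac1s\sum_iN_{Y^i}$ is an average of i.i.d.\ matrices, so
\[
\E\tr\widehat N^2\le\tr\bigl[(\E N_Y)^2\bigr]+\frac1s\E\tr N_Y^2\le\frac{2\beta^2\tau^2}s .
\]
By Cauchy--Schwarz, $\E\|\Pi R^-\|^2=\E\tr(\Pi\widehat N)\le(2s\,\E\tr\widehat N^2)^{1/2}\le2\beta\tau$.

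\emph{Step 4: estimate the residual.} Let $Y'=(\iota,\mathbf Y,O,\pi(X))$. The vector $\widehat R=(I-\Pi)T\pi(X)+\Pi O$ is a function of $Y'$, and
\[
\E\|R-\widehat R\|^2\le2\beta\tau+2(2\beta\tau+\beta\tau)=\tau/2 .
\]
Since $Y$ is also a function of $Y'$, the pair $(Y',V')$ has mean squared distance at most $\tau/2$. Finally, the chain rule gives
\[
I(X;Y')\le I(X;Y)+\frac1{2\beta^3}+\log(CLe^k)\le I(X;Y)+Ck .\qedhere
\]
\end{proof}

We now combine these descriptions at all scales. We use minimax duality as in \cite{BDKP}, and the information-theoretic analysis of Thompson sampling \cite{RV}, a chained version of which appears in \cite{GROS}.

\begin{proof}[Proof of Theorem \ref{th:her}]
The player may replace $y_t$ by a random sign with mean $y_t$, so assume $y_t\in\{-1,1\}$. There are then finitely many deterministic strategies. By the minimax theorem it suffices to bound $\E\sum_t(a_t-X)^\top z_t$ when the adversary and the comparator $X$ are drawn from a known, finitely supported prior. Let $\E_t$ denote conditioning on $(a_s,y_s)_{s<t}$. The player draws $a_t$ from the conditional law of $X$.

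Let $J\ge1$ be the least integer with $2^JL\ge\bw^2$, so that $J\le CL$. For $1\le j\le J$, let $(Y_j,V_j)$ be given by Lemma \ref{lem:compress} with $k=2^jL$. Set $V_0=\R^d$. Let $Y_{J+1}$ be the projection of $X$ onto $V_J$, plus Gaussian noise in $V_J$ of variance $\lambda/d$ per direction. Then $I(X;Y_{J+1})\le CL\dim V_J$. Given $X$, we generate the $Y_j$ independently of each other and of the game. With $I_j=I(X;Y_{\le j})$, and using $d\le2\pi\bw^2$ for $j=0$, we get
\begin{equation}\label{eq:products}
(\dim V_j+1)(I_{j+1}+1)\le
\begin{cases}
CL^3\bw^2,&0\le j<J,\\
C(L^3\bw^2+L^5),&j=J.
\end{cases}
\end{equation}

The expected regret in round $t$ is $-\E(X-\E_tX)^\top z_t$. Decompose
\[
X-\E_tX=\sum_{j=0}^J\Delta_{j}+\bigl(X-\E_t[X\mid Y_{\le J+1}]\bigr),
\qquad
\Delta_j=\E_t[X\mid Y_{\le j+1}]-\E_t[X\mid Y_{\le j}] .
\]
The last term has mean square at most $2\lambda$. It contributes at most $\sqrt{2\lambda d}\le1/n$.

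Fix $j$, and put $S=\E_t\Delta_j\Delta_j^\top$ and $\zeta=\E_t[z_t\mid Y_{\le j+1}]-\E_tz_t$. By Cauchy--Schwarz,
\[
(\E\Delta_j^\top z_t)^2=(\E\Delta_j^\top\zeta)^2\le\E\tr\bigl[(S+\lambda I)^{-1}S\bigr]\cdot\E\,\zeta^\top(S+\lambda I)\zeta .
\]
The eigenvalues of $S$ other than the top $\dim V_j$ sum to at most $\E_t\dist(\Delta_j,V_j)^2$. This has mean at most $\lambda$, because further conditioning can only reduce the error in Lemma \ref{lem:compress}. So the first factor is at most $\dim V_j+1$.

For the second factor, note that $S\preceq\E_tXX^\top=\E_ta_ta_t^\top$, and that $a_t$ is conditionally independent of $(z_t,Y_{\le j+1})$. Pinsker's inequality gives
\[
\E\,\zeta^\top S\zeta\le\E(a_t^\top\zeta)^2\le2I\bigl(Y_{\le j+1};(a_t,y_t)\mid(a_s,y_s)_{s<t}\bigr).
\]
By the chain rule and data processing, the right sides sum over $t$ to at most $2I_{j+1}$. Also $\lambda\|\zeta\|^2\le4d\lambda\le1/n$. The total regret is therefore at most
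\[
1+\sum_{j=0}^J\sqrt{n(\dim V_j+1)(2I_{j+1}+1)},
\]
which is at most $CL^{5/2}\bw\sqrt n$ by \eqref{eq:products}.
\end{proof}

\subsection{Application to combinatorial bandits}

A set $\cA\subset\{0,1\}^d$ is \emph{downward closed} if changing a $1$ to a $0$ in an action gives another action. For these sets the two widths agree up to logarithmic factors.

\begin{theorem}\label{th:comb}
Let $\cA\subset\{0,1\}^d$ be downward closed and span $\R^d$, and let $\Phi=\max_{p\in\conv\cA}\sum_i\sqrt{p_i}$. Then $\Phi/\sqrt{2\pi}\le w(\cA)\le\bw(\cA)\le C\Phi\log^2d$. In particular,
\[
\frac cL\min(n,\Phi\sqrt n)\le R_n^*(\cA)\le CL^{9/2}\min(n,\Phi\sqrt n).
\]
\end{theorem}

\begin{proof}
Let $p$ attain $\Phi$. Its coordinates are positive, and optimality gives
\begin{equation}\label{eq:kkt}
\sum_ia_i/\sqrt{p_i}\le\Phi\qquad\forall a\in\conv\cA .
\end{equation}
Consider a design with mean $q$ and matrix $P$. Then $P_{ii}=q_i$, so $(P^{-1})_{ii}\ge1/q_i$. Downward closure implies $h(\theta)\ge\sum_ip_i\max(\theta_i,0)$. By convexity of $x^{-1/2}$ and \eqref{eq:kkt},
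\[
\sqrt{2\pi}\,w(P)\ge\sum_i\frac{p_i}{\sqrt{q_i}}\ge\sum_i\Bigl(\frac32\sqrt{p_i}-\frac{q_i}{2\sqrt{p_i}}\Bigr)\ge\Phi .
\]

For the upper bound let $J=\lfloor\log_2\Phi\rfloor+1$ and $S_j=\{i:\sqrt{p_i}>2^{-j}\}$. Then $S_0=\emptyset$ and $|S_j|\le2^j\Phi$. By \eqref{eq:kkt}, each action has at most $2^{-j}\Phi$ ones outside $S_j$, and $S_J$ contains all coordinates.

Fix $\cB\subset\cA$. Group its elements by their coordinates outside $S_j$, and let $\pi_j(a)\in\cB$ be a fixed representative of the group of $a$. Thus $\pi_0(a)=a$ and $\pi_J$ is constant. The links $\pi_j(a)-\pi_{j+1}(a)$ are supported on $S_{j+1}$ and take at most $(d+1)^{2^{-j}\Phi}$ values.

Choose $j<J$ uniformly, draw a link from John's distribution on the links of level $j$, and play one of its two endpoints at random. Since $(b-b')(b-b')^\top\preceq2bb^\top+2b'b'^\top$, the matrix $P$ of this design satisfies $v^\top P^{+}v\le4J\,2^{j+1}\Phi$ for every link $v$ of level $j$. Adding an arbitrarily small component of full rank if necessary, and bounding the Gaussian maximum at each level, we get
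\[
w(\cB)\le\sum_{j<J}\sqrt{4J\,2^{j+1}\Phi\cdot2\cdot2^{-j}\Phi\log(d+1)}\le C\Phi\log^2d .\qedhere
\]
\end{proof}

For subsets of size at most $m$ one finds $\Phi=\sqrt{md}$. For the matchings of a $\Delta$-regular bipartite graph with $k$ vertices on each side, $\Phi=k\sqrt\Delta$. For a cube on $\lfloor\sqrt d\rfloor$ coordinates together with all singletons, $\Phi$ is of order $\sqrt d$, whereas $\sqrt{d\log N}$ is of order $d^{3/4}$.

\section{Computational issues}\label{sec:comp}

Once its exploration distribution is given, {\sc ftpl} needs one linear optimization over $\cA$ per round. Finding a good distribution is harder: the optimality condition in Lemma \ref{lem:hess} involves maximizing a convex quadratic over $\cA$. We show that this obstacle affects every strategy. The construction hides a few long vectors next to a ball, as in oracle lower bounds for volume and diameter \cite{BF,BGK}.

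\begin{theorem}\label{th:comp}
Let $n\ge d^2$ and $Q\ge1$. Consider any strategy that is defined for all action sets in $\R^{d+1}$ and accesses its set through at most $Q$ calls to a linear optimization oracle. There is a set $\cA$ with
\[
R_n^*(\cA)\le C\sqrt{dnL\log(Qnd)}
\]
on which the strategy suffers $R_n\ge cd\sqrt n/L$ against some adversary, even with exact feedback.
\end{theorem}

For polynomial $Q$ the ratio is $\sqrt d$ up to logarithms. It cannot be larger, since every set has $R_n^*\ge c\sqrt{dn}/L$ by Theorem \ref{th:lower}, and regret $d\sqrt n$ is attainable in polynomial time up to logarithms \cite{HK}.

\begin{proof}
Let $\mathbb B$ be the unit ball of $\R^d$, let $v_1,\dots,v_d$ be an orthonormal basis, and let $1\le r\le\sqrt d$. Set $\cA_0=\{1\}\times\mathbb B$. Let $\cA$ be $\cA_0$ together with the $2d$ points $b_1,\dots,b_{2d}$ of the form $(1,\pm rv_i)$. We write vectors of $\R^{d+1}$ as $\theta=(\theta_0,\theta')$.

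\emph{A strategy that knows the basis.} We claim that
\begin{equation}\label{eq:spike}
R_n^*(\cA)\le C(d/r)\sqrt{nL}.
\end{equation}
Let $F(\theta')=\|\theta'\|-\log(1+\|\theta'\|)$ and $x=\nabla F(\theta')=\theta'/(1+\|\theta'\|)$. The proof of \cite[Theorem 6]{BCK} shows that, for $\|u'\|\le1/2$,
\[
0\le F(\theta'+u')-F(\theta')-x^\top u'\le(1-\|x\|)\|u'\|^2 .
\]
Define the convex potential $U(\theta)=\log\bigl(e^{\theta_0+F(\theta')}+\sum_{i\ge1}e^{b_i^\top\theta}\bigr)$. Let $q_0,\dots,q_{2d}$ be the normalized terms of this sum, and put $b_0=(1,x)$.

At state $\theta$, sample an action as follows. Draw $i\sim q$. If $i\ge1$, take $b_i$. If $i=0$, take $(1,x/\|x\|)$ with probability $\|x\|$, and otherwise a uniform element of $\{b_1,\dots,b_{2d}\}$. This distribution has mean $\nabla U(\theta)$. Play from its mixture with the uniform distribution on $\{b_1,\dots,b_{2d}\}$, giving the latter weight $\gamma=4\eta d^2/r^2\le1/2$. Let $P$ be the second moment matrix of the mixture. Starting from $\theta=0$, add $u=-\eta y_tP^{-1}a_t$ to $\theta$ after each round.

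Since $P\succeq\gamma\,\mathrm{diag}(1,r^2I/d)$, we have $|a^\top u|\le\eta(d+1)/\gamma\le r^2/(2d)\le1/2$ on $\cA$. Averaging the square over $b_1,\dots,b_{2d}$ gives $\|u'\|\le1/2$. From $e^g\le1+g+g^2$ for $|g|\le1$, we get
\[
U(\theta+u)-U(\theta)-\nabla U(\theta)^\top u
\le2\sum_{i\ge0}q_i(b_i^\top u)^2+2q_0(1-\|x\|)\|u'\|^2
\le\frac{8d}{r^2}\,u^\top Pu .
\]
The right side has mean at most $16\eta^2d^2/r^2$. Moreover $U(0)=\log(2d+1)$, and $U(\theta)\ge a^\top\theta-\log(1+\|\theta'\|)$ for $a\in\cA$. Sum over rounds and apply Jensen's inequality at the final state, whose mean is $-\eta\,\E\sum_tz_t$. This gives
\[
R_n\le\frac{\log((2d+1)(n+1))}\eta+\frac{16\eta nd^2}{r^2}+2\gamma n .
\]
The choice $\eta=(r/d)\sqrt{L/n}$ proves \eqref{eq:spike}. If this choice makes $\gamma>1/2$, then \eqref{eq:spike} follows from $R_n\le2n$.

\emph{A strategy that uses the oracle.} By convexity and rotation invariance, $w(\cA_0)=\sqrt d\,\E\|G\|\ge d/2$. Run the given strategy on $\cA_0$. Theorem \ref{th:lower} supplies an adversary with exact feedback, and a comparator in $\cA_0$, against which the regret is at least $cd\sqrt n/L$.

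Draw the basis uniformly at random, independently of this game. Consider the at most $Q+n$ vectors $\theta$ that occur as queries or losses. By the spherical cap bound, all those with $\theta'\ne0$ satisfy $r\max_i|v_i^\top\theta'|<\|\theta'\|$, except with probability
\[
\delta\le2d(Q+n)e^{-d/(2r^2)} .
\]
Outside this event, every oracle answer is also correct for $\cA$, and every loss lies in the dual set of $\cA$. Here both oracles answer $(1,0)$ when $\theta'=0$.

On $\cA$ use the same adversary, replacing inadmissible losses by $0$. The two games agree with probability at least $1-\delta$. So for some basis the regret on $\cA$ is at least $cd\sqrt n/L-4n\delta$. Take $r^2=d/(C_2\log(Qnd))$ with $C_2$ large enough that $4n\delta$ is at most half of the first term, and apply \eqref{eq:spike}. If this value of $r$ is less than $1$, take $r=1$ instead. Then $\cA=\cA_0$ and both claims still hold.
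\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BCC} F. Bacchiocchi, T. Cesari, R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
\bibitem{BF} I. B\'ar\'any, Z. F\"uredi. Computing the volume is difficult. \emph{Discrete Comput. Geom.}, 1987.
\bibitem{BGK} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 2001.
\bibitem{BCK} S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012. arXiv:1202.3079.
\bibitem{BCL} S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. \emph{ALT}, 2018.
\bibitem{BDKP} S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
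\bibitem{CTTS} K. Chandak, V. Tkachuk, X. Tan, C. Szepesv\'ari. Gaussian-width bounds for offline-to-online linear bandits. arXiv:2610.12990, 2026.
\bibitem{CT} R. Chen, J. Tropp. Subadditivity of matrix $\varphi$-entropy and concentration of random matrices. \emph{Electron. J. Probab.}, 2014.
\bibitem{DHK} V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. \emph{NIPS}, 2007.
\bibitem{FRSS} D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem{GROS} A. Gouverneur, B. Rodr\'iguez-G\'alvez, T. Oechtering, M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. Preprint, 2024.
\bibitem{HHSY} N. Haghtalab, Y. Han, A. Shetty, K. Yang. Oracle-efficient online learning for smoothed adversaries. \emph{NeurIPS}, 2022.
\bibitem{HK} E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. \emph{JMLR}, 2016.
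\bibitem{HOT} F. Hiai, M. Ohya, M. Tsukada. Sufficiency, KMS condition and relative entropy in von Neumann algebras. \emph{Pacific J. Math.}, 1981.
\bibitem{KV} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. \emph{JCSS}, 2005.
\bibitem{KJKJ} J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. \emph{NeurIPS}, 2020.
\bibitem{KW} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem{Kyle} A. Kyle. Continuous auctions and insider trading. \emph{Econometrica}, 1985.
\bibitem{LG} T. Lattimore, A. Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem{Lieb} E. Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.}, 1973.
\bibitem{MXJ} A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. 2026.
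\bibitem{RV} D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{WKJ} A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. \emph{AISTATS}, 2021.
\end{thebibliography}

\end{document}
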